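\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cost}{\mathfrak{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title[A short proof for MLP and DNN approximations in $L^\fp$-sense]
{A short proof that multilevel Picard approximations and deep neural networks
overcome the curse of dimensionality for semilinear parabolic PDEs in $L^\fp$-sense}
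\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neufeld and Nguyen showed that solutions of semilinear Kolmogorov PDEs with Lipschitz
nonlinearities can be approximated in $L^\fp$-sense, $\fp\in[2,\infty)$, with complexity
polynomial in the dimension and the reciprocal accuracy, both by multilevel Picard
approximations and by deep neural networks with ReLU, leaky ReLU, or softplus activation.
We derive both theorems from one elementary error estimate. An exponential weight in time,
tuned to the number of Monte Carlo samples, reduces this estimate to a scalar linear
recursion. It applies to every approximate fixed point, so no perturbed equation has to be
solved or compared with the original one.
\end{abstract}
\maketitle

\section{Introduction}

Semilinear parabolic partial differential equations (PDEs) in finance and physics often have
a large number $d$ of space variables, and grid methods then need an effort exponential in
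$d$. A method is said to overcome the \emph{curse of dimensionality} if it reaches accuracy
$\epsilon$ with complexity polynomial in $d$ and $\epsilon^{-1}$. This paper concerns two
methods with this property.

The first is the multilevel Picard (MLP) method of \cite{EHJK,HJKNW}. Its $L^2$-analysis
for semilinear heat equations was put in an abstract framework in \cite{GJW}. It was
extended to nonconstant coefficients in \cite{HJKN} and, for heat equations, to
$L^\fp$-errors in \cite{HJKP}. Neufeld and Nguyen \cite[Theorem~1.1]{NN} treat nonconstant
coefficients and $L^\fp$-errors together.

The second is approximation by deep neural networks (DNNs). For linear equations,
\cite{GHJW} obtains DNNs by freezing one realization of a Monte Carlo method. In
\cite{HJKNdnn} this is done with MLP approximations for semilinear heat equations. The
result was extended to nonconstant coefficients in \cite{CHW} and, for heat equations, to
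$L^\fp$-errors and further activations in \cite{AJKKP}. Again, \cite[Theorem~1.4]{NN}
covers both extensions. Residual networks for semilinear heat equations are treated in
$L^2$-sense in the recent papers \cite{MS,NNres}, which rely on earlier MLP and
perturbation estimates.

We give a short proof of both main theorems of \cite{NN}. The simplifications are the
following.
\begin{enumerate}[(A)]
\item We measure errors with the weight $\exp(m^{\fp/2}(T-t))$, where $m$ is the base of
the sample sizes. One Picard step then gains the same factor $m^{-1/2}$ as an average of $m$
samples. This replaces the system of integral inequalities in \cite{NN}, and the
Gronwall-type result \cite[Lemma~3.11]{HJKN} that solves it, by a recursion for a sequence
of numbers.
\item We compare the scheme directly with the PDE solution. Time discretization and the
replacement of the data by networks enter as small errors in that same recursion. This
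removes the two intermediate fixed point equations of \cite{NN}, the two stability results
\cite[Lemma~2.3]{HJKN} and \cite[Lemma~2.4]{CHW} that link their solutions, and the
calculus of Lyapunov functions.
\item We add networks one after another, as \cite{MS,NNres} do for residual networks. No
architectures have to be matched, and the depth satisfies the recursion for the
computational effort. One complexity calculation therefore serves both theorems.
\end{enumerate}

\subsection{Notations}
We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The symbol $\|\cdot\|$ stands for the
Euclidean norm of a vector or the Frobenius norm of a matrix, and
$\|Z\|_q=(\E\|Z\|^q)^{1/q}$. Throughout, $T\in(0,\infty)$ and $\fp\in[2,\infty)$ are fixed.
By \emph{data} in dimension $d$ we mean a tuple $(\mu,\sigma,f,g)$ of continuous functions
$\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$, $f\colon\R\to\R$,
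$g\colon\R^d\to\R$. The associated PDE on $(0,T)\times\R^d$ is
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}
+\frac12\operatorname{trace}\bigl(\sigma\sigma^\top\operatorname{Hess}_xu\bigr)
+\langle\mu,\nabla_xu\rangle+f(u)=0,\qquad u(T,\cdot)=g.
\end{equation}
A \emph{solution} of \eqref{pde} always means an at most polynomially growing viscosity
solution $u\in C([0,T]\times\R^d,\R)$.

\subsection{MLP approximations overcome the curse of dimensionality in $L^\fp$-sense}

\begin{setting}[MLP approximations]\label{set:mlp}
Let $\Theta=\bigcup_{n\in\N}\Z^n$. On a filtered probability space satisfying the usual
conditions, let $\ft^\theta$, $\theta\in\Theta$, be independent and uniformly distributed
with values in $[0,1]$. For each $d\in\N$ let $W^{d,\theta}$, $\theta\in\Theta$, be
independent standard $d$-dimensional Brownian motions with respect to the filtration,
independent of $(\ft^\theta)_{\theta\in\Theta}$.

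Consider $d,K,m\in\N$ and data $(\tilde\mu,\tilde\sigma,\tilde f,\tilde g)$ in dimension
$d$. For $0\le t<s\le T$ let $\pi_t(s)$ be the largest element of
$\{t\}\cup\{kT/K\colon k\in\N_0\}$ that is smaller than $s$. The Euler--Maruyama
approximation $Y=Y^{\theta,t,x}$ is given by $Y_t=x$ and
\begin{equation}\label{euler}
Y_s=Y_{\pi_t(s)}+\tilde\mu(Y_{\pi_t(s)})(s-\pi_t(s))
+\tilde\sigma(Y_{\pi_t(s)})\bigl(W^{d,\theta}_s-W^{d,\theta}_{\pi_t(s)}\bigr).
\end{equation}
For a random field $G$ on $[0,T]\times\R^d$ put
\[
(S^\theta G)(t,x)=(T-t)\,G\bigl(t+(T-t)\ft^\theta,\,Y^{\theta,t,x}_{t+(T-t)\ft^\theta}\bigr).
\]
The MLP approximations $U^\theta_n=U^{d,\theta,K}_{n,m}$ are given by
$U^\theta_{-1}=U^\theta_0=0$ and, for $n\in\N$,
\begin{equation}\label{mlp}
\begin{split}
U^\theta_n(t,x)&=\frac1{m^n}\sum_{i=1}^{m^n}\tilde g\bigl(Y^{(\theta,0,-i),t,x}_T\bigr)\\
&\quad+\sum_{\ell=0}^{n-1}\frac1{m^{n-\ell}}\sum_{i=1}^{m^{n-\ell}}
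S^{(\theta,\ell,i)}\Bigl(\tilde f\circ U^{(\theta,\ell,i)}_\ell
-\mathbf 1_\N(\ell)\,\tilde f\circ U^{(\theta,-\ell,i)}_{\ell-1}\Bigr)(t,x).
\end{split}
\end{equation}
Finally, let $M_n=\lfloor\exp(\sqrt{\ln n})\rfloor$ for $n\in\N$.
\end{setting}

\begin{theorem}[{\cite[Theorem~1.1]{NN}}]\label{thm:mlp}
Let $\mathbf k\in(0,\infty)$, $c\in[1,\infty)$. For every $d\in\N$ let
$(\mu^d,\sigma^d,f,g^d)$ be data in dimension $d$ such that $\mu^d$, $\sigma^d$, $f$, and
$\sqrt T g^d$ are $c$-Lipschitz and
\[
\max\{|Tf(0)|,|g^d(0)|,\|\mu^d(0)\|,\|\sigma^d(0)\|\}\le cd^c.
\]
Let $U^{d,\theta,K}_{n,m}$ be the MLP approximations for these data. Let
$\cost^{d,K}_{n,m}\ge0$ satisfy for all $d,K,m,n\in\N$ that
$\cost^{d,K}_{-1,m}=\cost^{d,K}_{0,m}=0$ and
\begin{equation}\label{cost}
\cost^{d,K}_{n,m}\le(cd^c+cd^cK)m^n+\sum_{\ell=0}^{n-1}m^{n-\ell}
\bigl(2cd^c+cd^cK+\cost^{d,K}_{\ell,m}+\cost^{d,K}_{\ell-1,m}\bigr).
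\end{equation}
Then:
\begin{enumerate}[(i)]
\item For every $d\in\N$ the PDE \eqref{pde} with data $(\mu^d,\sigma^d,f,g^d)$ has a
unique solution $u^d$.
\item There are $\eta\in(0,\infty)$, $(C_\delta)_{\delta\in(0,1)}\subseteq(0,\infty)$, and
$(n(d,\epsilon))_{d\in\N,\epsilon\in(0,1)}\subseteq\N$ such that for all $d\in\N$,
$\epsilon,\delta\in(0,1)$, and $n=n(d,\epsilon)$,
\[
\sup_{t\in[0,T],\,x\in[0,\mathbf k]^d}
\bigl\|U^{d,0,(M_n)^n}_{n,M_n}(t,x)-u^d(t,x)\bigr\|_\fp\le\epsilon,
\qquad
\cost^{d,(M_n)^n}_{n,M_n}\le C_\delta\,\eta d^\eta\epsilon^{-(4+\delta)}.
\]
\end{enumerate}
\end{theorem}

Here $\cost^{d,K}_{n,m}$ models the effort of computing one realization of
$U^{d,0,K}_{n,m}(t,x)$. We have made explicit two things left implicit in \cite{NN}: the
roles of $\eta$, $\delta$, $C_\delta$, and the zero effort for $U_{-1}=0$. The further
assumptions $c\ge\fp^2$ and $|g^d(x)|\le c(d^c+\|x\|^2)^{1/2}$ made there are not needed.

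\subsection{A framework for DNNs}

\begin{setting}[DNNs]\label{set:dnn}
Let $a\colon\R\to\R$ be either $a(y)=\max\{y,\alpha y\}$ with
$\alpha\in[0,\infty)\setminus\{1\}$, or $a(y)=\ln(1+e^y)$. We apply $a$ to vectors
componentwise. Let $\mathbf N$ be the set of all tuples $\Phi=(L_1,\ldots,L_{H+1})$ of
affine maps $L_j\colon\R^{k_{j-1}}\to\R^{k_j}$, where $H,k_0,\ldots,k_{H+1}\in\N$. Put
\[
\cR(\Phi)=L_{H+1}\circ a\circ L_H\circ\cdots\circ a\circ L_1,\qquad
\cP(\Phi)=\sum_{j=1}^{H+1}k_j(k_{j-1}+1).
\]
\end{setting}

The network $\Phi$ has $H$ hidden layers of widths $k_1,\ldots,k_H$, it realizes the
function $\cR(\Phi)$, and $\cP(\Phi)$ counts all its weights and biases, including the zero
ones. The choices of $a$ include ReLU, leaky ReLU, and softplus.

\subsection{DNNs overcome the curse of dimensionality in $L^\fp$-sense}

\begin{theorem}[cf.\ {\cite[Theorem~1.4]{NN}}]\label{thm:dnn}
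Assume Setting~\ref{set:dnn}. Let $\beta\in[2,\infty)$, $c\in[1,\infty)$, and let
$f\colon\R\to\R$ be Lipschitz continuous. For all $d\in\N$, $\varepsilon\in(0,1)$ let
$(\mu^d,\sigma^d,f,g^d)$ and $(\mu^d_\varepsilon,\sigma^d_\varepsilon,f,g^d_\varepsilon)$
be data in dimension $d$ such that $\mu^d_\varepsilon$ and $\sigma^d_\varepsilon$ are
$c$-Lipschitz and, for all $x,y\in\R^d$,
\begin{gather}
|g^d_\varepsilon(x)-g^d_\varepsilon(y)|
\le c\,\frac{(d^c+\|x\|)^\beta+(d^c+\|y\|)^\beta}{2\sqrt T}\,\|x-y\|,\label{d1}\\
|g^d_\varepsilon(x)|\le c(d^c+\|x\|)^\beta,\qquad
\max\{\|\mu^d_\varepsilon(0)\|,\|\sigma^d_\varepsilon(0)\|\}\le cd^c,\label{d2}\\
\max\{\|(\mu^d_\varepsilon-\mu^d)(x)\|,\|(\sigma^d_\varepsilon-\sigma^d)(x)\|,
|(g^d_\varepsilon-g^d)(x)|\}\le\varepsilon cd^c(d^c+\|x\|)^\beta.\label{d3}
\end{gather}
Suppose that each of the functions $g^d_\varepsilon$, $\mu^d_\varepsilon$, and
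$\sigma^d_\varepsilon(\cdot)v$, $v\in\R^d$, equals $\cR(\Phi)$ for some $\Phi\in\mathbf N$
with $\cP(\Phi)\le cd^c\varepsilon^{-c}$. Then:
\begin{enumerate}[(i)]
\item For every $d\in\N$ the PDE \eqref{pde} with data $(\mu^d,\sigma^d,f,g^d)$ has a
unique solution $u^d$.
\item There are $\eta\in(0,\infty)$, $(C_\delta)_{\delta\in(0,1)}\subseteq(0,\infty)$, and
$(\Psi_{d,\epsilon})_{d\in\N,\epsilon\in(0,1)}\subseteq\mathbf N$ such that for all
$d\in\N$, $\epsilon,\delta\in(0,1)$ we have $\cR(\Psi_{d,\epsilon})\in C(\R^d,\R)$ and
\[
\cP(\Psi_{d,\epsilon})\le C_\delta\,\eta d^\eta\epsilon^{-(4+\delta)-3c},\qquad
\biggl(\int_{[0,1]^d}|(\cR(\Psi_{d,\epsilon}))(x)-u^d(0,x)|^\fp\,dx\biggr)^{1/\fp}<\epsilon.
\]
\end{enumerate}
\end{theorem}

The bound in \cite{NN} has $6c$ in place of $3c$, and the networks for
$\sigma^d_\varepsilon(\cdot)v$ are required there to have the same architecture for all
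$v$. So Theorem~\ref{thm:dnn} is slightly stronger. The Lipschitz continuity of $f$ is
missing from the printed statement of \cite[Theorem~1.4]{NN}, but it is assumed in the
abstract of that paper and used in its proof.

\subsection{Sketch of the proofs}
Theorem~\ref{thm:abstract} shows that the MLP approximations are close to any function that
nearly satisfies the fixed point equation behind \eqref{mlp}. Lemma~\ref{lem:pde} checks
that the PDE solution is such a function, even if the scheme uses perturbed data. With the
exact data this gives Theorem~\ref{thm:mlp}. With network data every realization of the
scheme is a network, and a good realization gives Theorem~\ref{thm:dnn}.

Several ingredients are borrowed. The splitting into a telescoping mean and a Monte Carlo
error is that of \cite{HJKNW,HJKN,NN}. The use of the Marcinkiewicz--Zygmund inequality and
the sequence $(M_n)$ come from \cite{HJKP}. Exponentially weighted norms go back to
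Bielecki \cite{Bie}. A weight with a fixed rate appears in \cite{HJKN}, and in the elliptic
setting of \cite{BGJ} the equation itself supplies a contraction. We are not aware of an
earlier MLP analysis in which the rate is tuned to $m$. Inserting the exact solution into a
scheme is the classical consistency argument, used for time quadrature in \cite{EHJK}. The
construction of sums in Lemma~\ref{lem:calculus} is that of \cite[Section~3]{DDFHP}. It was
applied to MLP approximations in \cite{MS}, and Lemma~\ref{lem:calculus}(ii) is the
feedforward counterpart of \cite[Lemma~3.5]{NNres}. Piecewise linear interpolation of $f$ is
used as in \cite{HJKNdnn,AJKKP}. Lemmas~\ref{lem:cost} and~\ref{lem:level} are variants of
standard calculations; cf.\ \cite{HJKNW,BGJ,HJKP}.

All these steps are proved below. Besides Gronwall's inequality and the basic theory of
stochastic differential equations with Lipschitz coefficients, we quote three results, none
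of which concerns MLP approximations or networks.
\begin{enumerate}[(I)]
\item \emph{The Marcinkiewicz--Zygmund inequality} (see \cite[Theorem~2.1]{Rio}). If
$Z_1,\ldots,Z_N\in L^\fp$ are real, independent, and identically distributed, then
\begin{equation}\label{mz}
\Bigl\|\frac1N\sum_{i=1}^N(Z_i-\E Z_i)\Bigr\|_\fp\le2\sqrt{\fp-1}\,N^{-1/2}\|Z_1\|_\fp.
\end{equation}
\item \emph{Moments of It\^o integrals} (\cite[Lemma~7.7]{DZ} and Minkowski's inequality).
For $q\ge2$, $0\le t\le s\le T$, a standard $d$-dimensional Brownian motion $W$, and
predictable processes $b$ in $\R^d$ and $\Sigma$ in $\R^{d\times d}$,
\begin{equation}\label{bdg}
\Bigl\|\int_t^sb_r\,dr+\int_t^s\Sigma_r\,dW_r\Bigr\|_q^2
\le(2T+q^2)\int_t^s\bigl(\|b_r\|_q^2+\|\Sigma_r\|_q^2\bigr)\,dr
\end{equation}
whenever the right-hand side is finite.
\item \emph{The Feynman--Kac formula} \cite[Theorem~1.1]{BHJ}. If $\mu,\sigma,f$ are
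Lipschitz and $g$ is continuous and at most polynomially growing, then \eqref{pde} has a
unique solution $u$. If $X^{t,x}$ solves $dX_s=\mu(X_s)\,ds+\sigma(X_s)\,dW_s$ with
$X_t=x$, then
\begin{equation}\label{fk}
u(t,x)=\E\bigl[g(X^{t,x}_T)\bigr]+\int_t^T\E\bigl[f(u(s,X^{t,x}_s))\bigr]\,ds.
\end{equation}
This qualitative result is also the source of the items (i) in \cite{NN}.
\end{enumerate}

Section~\ref{sec:mlp} contains the error analysis and the proof of Theorem~\ref{thm:mlp}.
Section~\ref{sec:dnn} constructs the networks, and Section~\ref{sec:final} proves
Theorem~\ref{thm:dnn}.

\section{MLP approximations}\label{sec:mlp}

In each proof, $C$ denotes a constant that may change from line to line and has only the
dependence allowed in the statement. We use twice that nonnegative numbers $A,b_0,b_1,\ldots$
satisfy
\begin{equation}\label{rec}
b_n\le A\Bigl(1+\sum_{\ell=0}^{n-1}b_\ell\Bigr)\ \text{ for all }n\in\N_0
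\quad\Longrightarrow\quad b_n\le A(1+A)^n\ \text{ for all }n\in\N_0.
\end{equation}
Indeed, the expression in parentheses starts at $1$ and grows by a factor of at most $1+A$
in each step.

\subsection{Error bounds for approximate fixed points}

\begin{theorem}\label{thm:abstract}
Assume Setting~\ref{set:mlp}. Let $A\ge1$, $h\in[0,1]$, and let $V\colon\R^d\to[1,\infty)$
and $u,F\colon[0,T]\times\R^d\to\R$ be measurable. Suppose for all $0\le t\le s\le T$,
$x\in\R^d$, $v\in\R$ that
\begin{gather}
\max\bigl\{|u(t,x)|,\,|\tilde g(x)|,\,\|V(Y^{0,t,x}_s)\|_\fp\bigr\}\le AV(x),\label{a1}\\
|\tilde f(v)-F(t,x)|\le A\bigl(|v-u(t,x)|+hV(x)\bigr),\label{a2}\\
\Bigl|\E\bigl[\tilde g(Y^{0,t,x}_T)\bigr]+\int_t^T\E\bigl[F(r,Y^{0,t,x}_r)\bigr]\,dr
-u(t,x)\Bigr|\le AhV(x).\label{a3}
\end{gather}
Then there is $C$, depending only on $A,T,\fp$, such that for all $n\in\N$, $t\in[0,T]$,
$x\in\R^d$,
\[
\|U^0_n(t,x)-u(t,x)\|_\fp\le C^ne^{Tm^{\fp/2}}\bigl(m^{-n/2}+h\bigr)V(x).
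\]
\end{theorem}

By \eqref{a1} and \eqref{a2} with $v=0$, the function $F/V$ is bounded, so the integral in
\eqref{a3} exists.

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Put $\xi^\theta=(\ft^\theta,W^{d,\theta})$. By \eqref{euler}, \eqref{mlp}, and induction on
$n$, $U^\theta_n(t,x)$ is a measurable function of
$(t,x,(\xi^{(\theta,\vartheta)})_{\vartheta\in\Theta})$, and this function does not depend
on $\theta$. Hence $U^\theta_n$ is independent of $\xi^\theta$ and its law does not depend
on $\theta$. Moreover, for $\ell\ge1$ the triples
$(\xi^{(0,\ell,i)},U^{(0,\ell,i)}_\ell,U^{(0,-\ell,i)}_{\ell-1})$, $i\in\N$, are
identically distributed. Their entries are all independent of each other, because they use
disjoint sets of indices.

\emph{Step 1: sampling gains a factor $m^{-1/2}$.} Let $\lambda=m^{\fp/2}$ and
\[
\tn{G}=\sup_{t\in[0,T],\,x\in\R^d}\frac{\|G(t,x)\|_\fp}{e^{\lambda(T-t)}V(x)}.
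\]
Let $G$ be a measurable random field independent of $\xi^\theta$. Conditioning on
$\xi^\theta$ and using \eqref{a1}, we obtain
\begin{align*}
\E|(S^\theta G)(t,x)|^\fp
&\le\tn{G}^\fp(T-t)^{\fp-1}\int_t^Te^{\fp\lambda(T-s)}\,
\E\bigl[V(Y^{\theta,t,x}_s)^\fp\bigr]\,ds\\
&\le\tn{G}^\fp\,\frac{T^{\fp-1}A^\fp}{\fp\lambda}\,e^{\fp\lambda(T-t)}V(x)^\fp.
\end{align*}
Since $\lambda^{1/\fp}=m^{1/2}$, this says that
\begin{equation}\label{contraction}
\tn{S^\theta G}\le Cm^{-1/2}\tn{G}.
\end{equation}

\emph{Step 2: the recursion.} Put $e_\ell=\tn{U^0_\ell-u}+h$ and
$D^\theta_\ell=\tilde f\circ U^\theta_\ell-F$. Then $e_0\le A+1$ by \eqref{a1}, and
$\tn{D^\theta_\ell}\le Ae_\ell$ by \eqref{a2}. Let $n\in\N$ and suppose inductively that
$e_0,\ldots,e_{n-1}$ are finite. Consider \eqref{mlp} with $\theta=0$. The terminal
summands have $L^\fp$-norm at most $A^2V(x)$. The summands of level $\ell=0$ are
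deterministic and equal $(T-t)\tilde f(0)=S^0(F+D^0_0)(t,x)$. The summands of a level
$\ell\ge1$ are the independent and identically distributed fields
\[
S^{(0,\ell,i)}\bigl(D^{(0,\ell,i)}_\ell-D^{(0,-\ell,i)}_{\ell-1}\bigr).
\]
They have mean $\E[S^0D^0_\ell]-\E[S^0D^0_{\ell-1}]$ and, by \eqref{contraction}, weighted
norm at most $Cm^{-1/2}(e_\ell+e_{\ell-1})$. The means telescope:
\[
\E[U^0_n(t,x)]=\E\bigl[\tilde g(Y^{0,t,x}_T)\bigr]
+\int_t^T\E\bigl[F(r,Y^{0,t,x}_r)\bigr]\,dr+\E\bigl[(S^0D^0_{n-1})(t,x)\bigr].
\]
We bound the bias by \eqref{a3} and \eqref{contraction}, and apply \eqref{mz} to each
average in \eqref{mlp}:
\begin{align*}
\tn{\E[U^0_n]-u}&\le Ah+Cm^{-1/2}e_{n-1},\\
\tn{U^0_n-\E[U^0_n]}&\le Cm^{-n/2}+C\sum_{\ell=1}^{n-1}m^{-(n-\ell+1)/2}(e_\ell+e_{\ell-1}).
\end{align*}
Thus $e_n$ is finite, and for all $n\in\N_0$,
\[
e_n\le C\Bigl(m^{-n/2}+h+\sum_{\ell=0}^{n-1}m^{-(n-\ell)/2}e_\ell\Bigr).
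\]
Since $m^{-(n-\ell)/2}(m^{-\ell/2}+h)\le m^{-n/2}+h$, we can apply \eqref{rec} to
$b_n=e_n/(m^{-n/2}+h)$. This gives $e_n\le C(1+C)^n(m^{-n/2}+h)$, which implies the claim.
\end{proof}

\subsection{Error bounds for PDE solutions}
For given $\rho,\beta\ge1$ put $w(x)=\rho+\|x\|$. For $\varphi\colon\R^d\to\R$ let
$[\varphi]\in[0,\infty]$ be the least constant such that for all $x,y\in\R^d$,
\[
|\varphi(x)|\le[\varphi]\,w(x)^\beta,\qquad
|\varphi(x)-\varphi(y)|\le[\varphi]\,\bigl(w(x)^\beta+w(y)^\beta\bigr)\|x-y\|.
\]
We will take $\rho=d^c$, so that all dependence on the dimension is contained in $w$.

\begin{lemma}\label{lem:pde}
Assume Setting~\ref{set:mlp}. Let $\kappa,\rho,\beta\ge1$ and $h=K^{-1/2}$. Let
$(\mu,\sigma,f,g)$ be data in dimension $d$ such that $\mu,\sigma,f$ are
$\kappa$-Lipschitz, $|f(0)|\le\kappa$, and $[g]\le\kappa$. Suppose, pointwise on $\R^d$ and
for all $v,z\in\R$, that
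\begin{gather}
\max\{\|\mu\|,\|\sigma\|,\|\tilde\mu\|,\|\tilde\sigma\|\}\le\kappa w,\label{b1}\\
\max\{\|\tilde\mu-\mu\|,\|\tilde\sigma-\sigma\|,|\tilde g-g|\}\le\kappa hw^\beta,\label{b2}\\
|\tilde f(v)-f(z)|\le\kappa\bigl(|v-z|+h(1+z^2)\bigr).\label{b3}
\end{gather}
Then \eqref{pde} has a unique solution $u$, and there is $C$, depending only on
$\kappa,\beta,T,\fp$, such that for all $n\in\N$, $t\in[0,T]$, $x\in\R^d$,
\begin{equation}\label{main}
\|U^0_n(t,x)-u(t,x)\|_\fp\le C^ne^{Tm^{\fp/2}}\bigl(m^{-n/2}+h\bigr)w(x)^{2\beta}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
Existence, uniqueness, and \eqref{fk} follow from (III), where we take $W=W^{d,0}$. We
abbreviate $X=X^{t,x}$, $Y=Y^{0,t,x}$, and $\pi=\pi_t$. By \eqref{euler},
$dY_r=\tilde\mu(Y_{\pi(r)})\,dr+\tilde\sigma(Y_{\pi(r)})\,dW_r$.

\emph{Step 1: the forward processes.} Let $q\ge2$ and $Z\in\{X,Y\}$. The function
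$\psi(s)=\sup_{r\in[t,s]}\|w(Z_r)\|_q^2$ is finite because the coefficients grow at most
linearly. By \eqref{bdg} and \eqref{b1},
$\psi(s)\le2w(x)^2+4\kappa^2(2T+q^2)\int_t^s\psi(r)\,dr$. Gronwall's inequality gives
\begin{equation}\label{moments}
\max\{\|w(X_s)\|_q,\|w(Y_s)\|_q\}\le\Gamma_q\,w(x),
\end{equation}
where $\Gamma_q$ depends only on $q,\kappa,T$. Hence \eqref{bdg}, applied on the interval
$[\pi(r),r]$ of length at most $Th^2$, yields $\|Y_r-Y_{\pi(r)}\|_2\le Chw(x)$. Together
with \eqref{b2} and \eqref{moments} this shows
\[
\|\mu(X_r)-\tilde\mu(Y_{\pi(r)})\|_2
\le\kappa\|X_r-Y_{\pi(r)}\|_2+\kappa h\|w(Y_{\pi(r)})^\beta\|_2
\le\kappa\|X_r-Y_r\|_2+Chw(x)^\beta,
\]
and likewise for $\sigma$. Applying \eqref{bdg} and Gronwall's inequality to $X-Y$ and to
$X^{t,x}-X^{t,y}$, we obtain
\begin{equation}\label{strong}
\|X_s-Y_s\|_2\le Chw(x)^\beta,\qquad\|X^{t,x}_s-X^{t,y}_s\|_2\le C\|x-y\|.
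\end{equation}
Let $(Q_s)$ be the transition semigroup of $X$, so that
$(Q_{s-t}\varphi)(x)=\E[\varphi(X^{t,x}_s)]$. For random vectors $Z,Z'$ the Cauchy--Schwarz
inequality gives
\[
\E|\varphi(Z)-\varphi(Z')|\le[\varphi]\,\|w(Z)^\beta+w(Z')^\beta\|_2\,\|Z-Z'\|_2.
\]
So \eqref{moments} and \eqref{strong} imply, whenever $[\varphi]<\infty$,
\begin{equation}\label{weak}
\E|\varphi(X_s)-\varphi(Y_s)|\le Ch[\varphi]\,w(x)^{2\beta},\qquad[Q_s\varphi]\le C[\varphi].
\end{equation}

\emph{Step 2: regularity of $u$.} We have $[f\circ\varphi]\le\kappa(1+[\varphi])$. By
\eqref{weak} there is thus $B\ge1$, depending only on $\kappa,\beta,T$, with
$1+[Q_sg]\le B$ and $[Q_s(f\circ\varphi)]\le B(1+[\varphi])$. Consider the Picard iterates
\[
u_0=0,\qquad u_{k+1}(t,\cdot)=Q_{T-t}\,g+\int_t^TQ_{s-t}\bigl(f\circ u_k(s,\cdot)\bigr)\,ds,
\]
which are measurable in $(t,x)$. Since $B+\int_t^TB^2e^{B(T-s)}\,ds=Be^{B(T-t)}$, induction
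gives $1+[u_k(t,\cdot)]\le Be^{B(T-t)}$. By polynomial growth, $|u(t,x)|\le\Lambda w(x)^q$
for some $\Lambda$ and $q\ge2$, which may depend on $d$ and on the data. Then \eqref{fk},
\eqref{moments}, and induction give
\[
|u(t,x)-u_k(t,x)|\le\Lambda w(x)^q\,\frac{(\kappa\,\Gamma_q^q\,(T-t))^k}{k!}.
\]
So $u_k\to u$ pointwise. Therefore $[u(t,\cdot)]\le C$ and $[f\circ u(t,\cdot)]\le C$ for
all $t\in[0,T]$.

\emph{Step 3: $u$ is an approximate fixed point.} We apply Theorem~\ref{thm:abstract} with
$V=w^{2\beta}$ and $F=f\circ u$. Condition \eqref{a1} follows from Step~2, the bound
$|\tilde g|\le2\kappa w^\beta$, and \eqref{moments} with $q=2\beta\fp$. Condition
\eqref{a2} follows from \eqref{b3}, because $1+u^2\le CV$. By \eqref{fk}, the expression to
be bounded in \eqref{a3} equals
\[
\E[(\tilde g-g)(Y_T)]+\E[g(Y_T)-g(X_T)]+\int_t^T\E[F(r,Y_r)-F(r,X_r)]\,dr.
\]
Each term is at most $ChV(x)$ in absolute value, the first by \eqref{b2} and
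\eqref{moments}, the other two by \eqref{weak} and Step~2. Hence
\eqref{a1}--\eqref{a3} hold with $A$ depending only on $\kappa,\beta,T,\fp$, and
\eqref{main} follows.
\end{proof}

\subsection{Complexity analysis}

\begin{lemma}\label{lem:cost}
Let $B>0$ and $m\in\N$. Let $H_{-1}=H_0=0$ and suppose for all $n\in\N$ that
\begin{equation}\label{costrec}
0\le H_n\le Bm^n+\sum_{\ell=0}^{n-1}m^{n-\ell}(B+H_\ell+H_{\ell-1}).
\end{equation}
Then $H_n\le2B(3m)^n$ for all $n\in\N_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The numbers $b_n=1+H_n/(Bm^n)$ satisfy $b_n\le2(1+\sum_{\ell=0}^{n-1}b_\ell)$. Apply
\eqref{rec}.
\end{proof}

In both main proofs we choose, for given $n\in\N$,
\begin{equation}\label{choice}
m=M_n,\qquad K=(M_n)^n,\qquad h=h_n:=(M_n)^{-n/2}.
\end{equation}
Since $\ln M_n=o(\ln n)$, we have $\sup_n(M_n)^{\fp/2}/n<\infty$. So for this choice
\eqref{main} becomes
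\begin{equation}\label{main2}
\|U^0_n(t,x)-u(t,x)\|_\fp\le C^nh_n\,w(x)^{2\beta},
\end{equation}
where $C$ still depends only on $\kappa,\beta,T,\fp$.

\begin{lemma}\label{lem:level}
Let $A\ge1$ and $\gamma>0$. There are $N\colon(0,1)\to\N\setminus\{1\}$ and
$(C_\delta)_{\delta\in(0,1)}\subseteq(0,\infty)$ such that for all $r,\delta\in(0,1)$ and
$n=N(r)$,
\[
A^nh_n<r,\qquad A^nh_n^{-\gamma}\le C_\delta\,r^{-(\gamma+\delta)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Both $\ln h_n$ and $\ln h_{n-1}$ are of the form $-(\frac12+o(1))\,n\sqrt{\ln n}$. In
particular $A^nh_n\to0$. Let $n=N(r)$ be the least $n\in\N$ with $A^nh_n<r$. As $h_1=1$, we
have $n\ge2$ and $r\le A^{n-1}h_{n-1}$. Hence
\[
r^{\gamma+\delta}A^nh_n^{-\gamma}\le(A^{n-1}h_{n-1})^{\gamma+\delta}A^nh_n^{-\gamma}
=\exp\bigl(-(\tfrac\delta2+o(1))\,n\sqrt{\ln n}\bigr).
\]
For each $\delta$ the right-hand side is a bounded sequence in $n$.
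\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
Lemma~\ref{lem:pde} applies with both sets of data equal to $(\mu^d,\sigma^d,f,g^d)$, with
$\rho=d^c$, $\beta=1$, and $\kappa=\max\{c,c/\sqrt T,|f(0)|\}$. This proves (i). Make the
choice \eqref{choice}. On $[0,\mathbf k]^d$ we have $w\le(1+\mathbf k)d^c$. By
\eqref{main2} there is thus $A\ge3$, independent of $d$ and $n$, such that the supremum in
(ii) is at most $d^{2c}A^nh_n$. By \eqref{cost} and Lemma~\ref{lem:cost} with $B=3cd^cK$,
\[
\cost^{d,K}_{n,m}\le6cd^cK(3m)^n\le6cd^cA^nh_n^{-4}.
\]
Apply Lemma~\ref{lem:level} with $\gamma=4$ and put $n(d,\epsilon)=N(\epsilon d^{-2c})$.
The error is then below $\epsilon$, and the effort is at most
$6c\,C_\delta d^{11c}\epsilon^{-(4+\delta)}$. This proves (ii) with $\eta=11c$.
\end{proof}

\section{DNNs}\label{sec:dnn}

We assume Setting~\ref{set:dnn} in this section. For $B,H\in[0,\infty)$ let $\cN(B,H)$
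consist of all affine maps and all functions $\cR(\Phi)$ where $\Phi$ has at most $H$ hidden
layers, each of width at most $B$.

\subsection{Operations on DNNs}

\begin{lemma}\label{lem:calculus}\leavevmode
\begin{enumerate}[(i)]
\item If $\varphi_1\in\cN(B,H_1)$ and $\varphi_2\in\cN(B,H_2)$ can be composed, then
$\varphi_2\circ\varphi_1\in\cN(B,H_1+H_2)$.
\item If $\varphi_j\in\cN(B,H_j)$, $j=1,\ldots,J$, map $\R^k$ to $\R^l$, then every linear
combination of them lies in $\cN(B+2k+2l,H_1+\cdots+H_J)$.
\item If $\varphi\colon\R^d\to\R$ lies in $\cN(B,H)$ with $B\ge\max\{d,2\}$ and $H\ge1$,
then $\varphi=\cR(\Phi)$ for some $\Phi\in\mathbf N$ with $\cP(\Phi)\le4HB^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
For (i), merge the last affine map of $\varphi_1$ with the first one of $\varphi_2$.

For (ii), observe that $a(y)-a(-y)$ equals $(1+\alpha)y$ for the first activation and $y$
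for softplus. So two additional neurons carry a real number unchanged through a hidden
layer. For $\lambda_j\in\R$ the map $(x,y)\mapsto(x,y+\lambda_j\varphi_j(x))$ on
$\R^k\times\R^l$ therefore lies in $\cN(B+2k+2l,H_j)$. Compose $x\mapsto(x,0)$, these $J$
maps, and $(x,y)\mapsto y$, and use (i).

For (iii), if $\varphi$ is affine, carry its value through one hidden layer of width $2$.
In all cases $\cP(\Phi)\le(H+1)B(B+1)\le4HB^2$.
\end{proof}

\subsection{Approximation of the nonlinearity by DNNs}

\begin{lemma}\label{lem:f}
Let $f\colon\R\to\R$ be $L$-Lipschitz, $K\in\N$, and $h=K^{-1/2}$. Then there is
$\tilde f\in\cN(5,6K)$ such that $|\tilde f(v)-f(z)|\le(L+1)(|v-z|+h(1+z^2))$ for all
$v,z\in\R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
Let $\hat f$ interpolate $f$ linearly between the points $jh$, $j=-K,\ldots,K$, and be
constant on $(-\infty,-1/h]$ and on $[1/h,\infty)$. Then $\hat f$ is $L$-Lipschitz. The
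error $|\hat f(z)-f(z)|$ is at most $Lh$ if $|z|\le1/h$, and at most $L|z|\le Lhz^2$
otherwise. Hence
\[
|\hat f(v)-f(z)|\le L|v-z|+Lh(1+z^2).
\]
Let $2b_j$ be the jump of $\hat f'$ at $jh$. These jumps sum to zero, so
$\hat f(z)=b+\sum_{j=-K}^Kb_j|z-jh|$ for some $b\in\R$. For $k>0$ the function
$(a(ky)+a(-ky))/k$ equals $|1-\alpha|\,|y|$ for the first activation. For softplus it
equals $|y|+\frac2k\ln(1+e^{-k|y|})$, which tends to $|y|$ uniformly as $k\to\infty$. So
there is $\tilde f$ with $\sup|\tilde f-\hat f|\le h$ that is a linear combination of a
constant and $4K+2\le6K$ functions in $\cN(1,1)$. By Lemma~\ref{lem:calculus}(ii),
$\tilde f\in\cN(5,6K)$.
\end{proof}

\subsection{DNN representation of MLP approximations}

\begin{lemma}\label{lem:rep}
Assume Setting~\ref{set:mlp} and let $P\ge1$. Suppose that $\tilde f\in\cN(5,6K)$ and that
$\tilde g$, $\tilde\mu$, and $\tilde\sigma(\cdot)v$, $v\in\R^d$, lie in $\cN(P,P)$. Then
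for all $n\in\N_0$, $\theta\in\Theta$, $t\in[0,T]$, and every outcome $\omega$,
\[
U^\theta_n(t,\cdot,\omega)\in\cN\bigl(P+4d(n+1),\,32KP(3m)^n\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Fix $\omega$. By \eqref{euler}, $x\mapsto Y^{\theta,t,x}_s$ is a composition of at most $K$
maps of the form $x\mapsto x+\tau\tilde\mu(x)+\tilde\sigma(x)v$ with $\tau\in\R$,
$v\in\R^d$. By Lemma~\ref{lem:calculus} it lies in $\cN(P+4d,2KP)$.

Let $H_{-1}=H_0=0$ and define $H_n$ as the right-hand side of \eqref{costrec} with
$B=16KP$. By Lemma~\ref{lem:cost} it suffices to show that
$U^\theta_n(t,\cdot)\in\cN(P+4d(n+1),H_n)$ for all $\theta$ and $t$. This is clear for
$n=0$. Let $n\ge1$ and suppose that it holds for all $\ell<n$. The random times in
\eqref{mlp} do not depend on $x$. So $U^\theta_n(t,\cdot)$ is a linear combination of
functions of the forms
\begin{align*}
\tilde g\circ Y^{\vartheta,t,\cdot}_T&\in\cN(P+4dn,\,3KP),\\
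\tilde f\circ U^{\vartheta'}_\ell(s,\cdot)\circ Y^{\vartheta,t,\cdot}_s
&\in\cN(P+4dn,\,8KP+H_\ell),\qquad0\le\ell<n,
\end{align*}
where we used Lemma~\ref{lem:calculus}(i). Summed over all terms of \eqref{mlp}, these
depths give at most $H_n$. By Lemma~\ref{lem:calculus}(ii), forming the linear combination
adds $2d+2\le4d$ to the width. This completes the induction.
\end{proof}

\section{DNN approximations for PDEs}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:dnn}]
Let $d\in\N$ and $n\ge2$, and make the choice \eqref{choice}. Then $h=h_n<1$, since
$M_n\ge2$. Take $\tilde f$ from Lemma~\ref{lem:f} and consider Setting~\ref{set:mlp} with
the data $(\mu^d_h,\sigma^d_h,\tilde f,g^d_h)$.

Letting $\varepsilon\to0$ in \eqref{d3} shows that $\mu^d$ and $\sigma^d$ are $c$-Lipschitz
and that \eqref{d1} and \eqref{d2} also hold for $\mu^d,\sigma^d,g^d$. With $\rho=d^c$, the
right-hand side of \eqref{d3} is at most $c\varepsilon w(x)^{\beta+1}$. Hence
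Lemma~\ref{lem:pde} applies to $(\mu^d,\sigma^d,f,g^d)$ with $\beta+1$ in place of $\beta$
and with $\kappa=\max\{c,c/\sqrt T,|f(0)|,L+1\}$, where $L$ is a Lipschitz constant of $f$.
This proves (i).

Put $\nu=2c(\beta+1)$. On $[0,1]^d$ we have $w\le2d^c$. By Tonelli's theorem and
\eqref{main2} there is $A\ge1$, independent of $d$ and $n$, such that
\begin{equation}\label{mean}
\E\biggl[\int_{[0,1]^d}|U^0_n(0,x)-u^d(0,x)|^\fp\,dx\biggr]\le(d^\nu A^nh_n)^\fp.
\end{equation}
A network with at most $P$ parameters realizes a function in $\cN(P,P)$. So
Lemma~\ref{lem:rep} applies with $P=cd^ch^{-c}$. Since $P\ge d$, the resulting width is at
most $9nP$. By Lemma~\ref{lem:calculus}(iii), every realization $U^0_n(0,\cdot,\omega)$
equals $\cR(\Phi_\omega)$ for some $\Phi_\omega\in\mathbf N$ with
\begin{equation}\label{size}
\cP(\Phi_\omega)\le4\cdot32KP(3m)^n(9nP)^2\le d^{3c}A^nh_n^{-(4+3c)}.
\end{equation}
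In the last step we used $Km^n=h_n^{-4}$ and enlarged $A$, independently of $d$ and $n$.

Apply Lemma~\ref{lem:level} with this $A$ and $\gamma=4+3c$. Given $\epsilon\in(0,1)$, take
$n=N(\epsilon d^{-\nu})$. The right-hand side of \eqref{mean} is then smaller than
$\epsilon^\fp$, so the integral in \eqref{mean} is smaller than $\epsilon^\fp$ for some
$\omega$. Put $\Psi_{d,\epsilon}=\Phi_\omega$. By \eqref{size} we have for all
$\delta\in(0,1)$ that
\[
\cP(\Psi_{d,\epsilon})\le C_\delta\,d^{3c}(\epsilon d^{-\nu})^{-(4+3c+\delta)}
\le C_\delta\,d^\eta\epsilon^{-(4+\delta)-3c},\qquad\eta=3c+\nu(5+3c).
\]
As $\eta\ge1$, this proves (ii).
\end{proof}

\end{document}
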